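\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\RE}{\mathrm{RE}^*}

\title{\textbf{A sharp noise threshold for saving retractions in deterministic
derivative-free Riemannian optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taminiau, Massart and Grapiglia showed that a finite-difference method on a
$d$-dimensional submanifold can save a factor $d$ in retractions by taking its
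differences in the ambient space. We determine how accurate the function values
must be for such a saving to be possible. Let $L_\M$ and $L_\E$ be the smoothness
constants of the objective along the manifold and in the ambient space, let
$\Delta$ be the initial gap, and set $T=L_\M\Delta\epsilon^{-2}$. We consider
deterministic methods that see the manifold only through retractions and tangent
spaces, and that may evaluate the objective, with error at most $\delta$, at $KdT$
arbitrary points, where $K\ge50$. For $T$ large, $d\gtrsim T\log d$ and
$L_\E\ge16L_\M$, the number of retractions needed to find an $\epsilon$-critical
point jumps at the noise level
\[
\delta^*=\frac{\epsilon^2}{L_\E}\,\min\Big\{1,\frac{\log K}{d}\Big\}.
\]
It is $\Theta(T)$ for $\delta\le c\delta^*$ and $\Omega(dT)$ for
$\delta\ge C\delta^*$, where $c$ and $C$ are absolute constants. Intrinsic finite
differences match the second bound whenever
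$\delta\lesssim\epsilon^2/(dL_\M)$. In particular, once
$\delta\ge C\epsilon^2/L_\E$, no budget of function evaluations recovers the
saving.
\end{abstract}

\section{Introduction}

We study the minimization of a smooth function over a $d$-dimensional submanifold
$\M$ of a Euclidean space $\E$, when only approximate values of the function are
available. A method for this problem pays for function evaluations and for
retractions, and either cost may dominate. The usual gradient estimates retract
each sample point to the manifold \cite{LBM,TMG}, which ties the two costs
together.

Taminiau, Massart and Grapiglia \cite{TMG} untie them. Their intrinsic method,
Int-RFD, reaches an $\epsilon$-critical point with $O(dL_\M\epsilon^{-2})$
evaluations and as many retractions. Their extrinsic method, Ext-RFD, samples
along tangent lines. It needs $O(d\max\{L_\M,L_\E\}\epsilon^{-2})$ evaluations but
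only $O(\max\{L_\M,L_\E\}\epsilon^{-2})$ retractions. Here $L_\M$ measures
smoothness along the manifold and $L_\E$ measures smoothness in $\E$. The authors
caution that $L_\E$ can be far larger than $L_\M$. This raises the question of
whether a method that saves retractions must pay for $L_\E$, and in what way.

Existing lower bounds do not answer it. In $\R^d$, with
$T=L\Delta\epsilon^{-2}$, first-order methods need $\Omega(T)$ gradients in high
dimension \cite{CDHS}. When $d\gtrsim T\log T$, zeroth-order methods need
$\Omega(dT)$ values, as shown by Xia and Yuan \cite{XY} for randomized methods and
by Peng, Tang and Jia \cite{PTJ} for deterministic ones. These results count
calls to the objective only. Hamaguchi, Marumo and Takeda \cite{HMT} prove that
$\Omega(\epsilon^{-2})$ projections onto a convex set are needed even for a known
objective, a bound with no factor $d$. The effect of bounded noise on finite
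differences is analyzed in \cite{BCCS}, and the largest admissible noise in convex
zeroth-order optimization is studied in \cite{Log,PPTG}. None of these works
relates the noise to the number of retractions.

We show that $L_\E$ must be paid for in the \emph{accuracy} of the function
values. Set $T=L_\M\Delta\epsilon^{-2}$, allow $KdT$ evaluations with $K\ge50$,
and let $\delta^*$ be as in the abstract. Our first contribution is an elementary
upper bound. If the smoothness constants are known and the noise is below
$c\delta^*$, an extrinsic scheme needs at most $7T$ retractions. Thus $L_\E$
disappears from both counts.

Our second and main contribution is the converse. Suppose that $T$ is large,
$d\gtrsim T\log d$ and $L_\E\ge16L_\M$. If the noise exceeds $C\delta^*$, every
deterministic method that accesses $\M$ through retractions and tangent spaces
needs $\Omega(dT)$ retractions. This holds although every retraction reveals a
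whole tangent space and the evaluations may be placed anywhere. A constant-factor
change in the noise therefore multiplies the retraction complexity by a factor of
order $d$. For bounded $K$ the jump occurs at
$\delta\asymp\epsilon^2/(dL_\E)$. From there up to
$\delta\asymp\epsilon^2/(dL_\M)$, no deterministic method improves on intrinsic
differences by more than a constant.

The proof uses a chain function modeled on \cite{CDHS}. As in \cite{PTJ}, its
directions are fixed in stages of $\Omega(d)$ queries, and as in \cite{HMT}, it is
placed in the feasible set. That alone yields only $\Omega(T)$ retractions,
because a tangent space discloses the next direction of the chain. The new step is
to add one small wrinkle both to the manifold and to the objective. The two copies
cancel on $\M$, so $L_\M$ is unaffected. The first copy erases the next direction
from every tangent space seen during a stage, and the second is lost in the noise.

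Section~\ref{sec:prelim} gives the model and two auxiliary lemmas.
Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} proves
the lower bounds and combines the two in Corollary~\ref{cor:main}.

\paragraph{Notation:} Norms and inner products are Euclidean, and $\log$ is the
natural logarithm. The Riemannian gradient $\grad f(p)$ is the projection of
$\nabla f(p)$ onto the tangent space $T_p\M$. A point $p\in\M$ is
$\epsilon$-critical if $\|\grad f(p)\|\le\epsilon$. The \emph{jet} of a function
at a point is the pair formed by its value and its gradient.

\section{Preliminary material}\label{sec:prelim}

\subsection{Problem assumptions and oracle model}

Let $\E=\R^n$ with $n>d\ge2$. An instance consists of a smooth $d$-dimensional
Riemannian submanifold $\M\subset\E$, a smooth retraction $R$ defined on the whole
tangent bundle, a point $p_0\in\M$, a $C^1$ function $f:\E\to\R$, and a function
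$\tilde f:\E\to\R$. The first three assumptions below are those of \cite{TMG}; the
first goes back to \cite{BAC}.

\begin{itemize}
\item[\textbf{A1.}]
$|f(R_p(\eta))-f(p)-\ip{\grad f(p)}{\eta}|\le\frac{L_\M}2\|\eta\|^2$ for all
$p\in\M$ and $\eta\in T_p\M$.
\item[\textbf{A2.}] $f(p_0)-\inf_\M f\le\Delta$.
\item[\textbf{A3.}]
$|f(p+\eta)-f(p)-\ip{\nabla f(p)}{\eta}|\le\frac{L_\E}2\|\eta\|^2$ for all
$p,\eta\in\E$.
\item[\textbf{A4.}] $|\tilde f(p)-f(p)|\le\delta$ for all $p\in\E$.
\end{itemize}

A \emph{method} is a deterministic procedure that receives
$n,d,L_\M,L_\E,\Delta,\delta,\epsilon$, the point $p_0$ and the space
$T_{p_0}\M$. It may adaptively perform two operations.
\begin{itemize}
\item An \emph{evaluation} returns $\tilde f(p)$ at any chosen $p\in\E$.
\item A \emph{retraction} takes a point $p\in\M$ obtained earlier and a vector
$\eta\in T_p\M$. It returns $R_p(\eta)$ and the tangent space at that point.
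\end{itemize}
All other computation is free. The method succeeds if its output is an
$\epsilon$-critical point of $\M$. Some such restriction on access to $\M$ is
necessary, since a method holding a parametrization of $\M$ would never need to
call $R$. Throughout, we write
\[
T=\frac{L_\M\Delta}{\epsilon^2},\qquad
\rho(K)=\min\Big\{1,\frac{\log K}{d}\Big\}.
\]

\begin{definition}
$\RE(K)$ is the least number of retractions with which some method, making at most
$KdT$ evaluations, succeeds on every instance satisfying A1--A4. It is $+\infty$
if there is no such method.
\end{definition}

\subsection{Auxiliary results}

The first lemma finds a direction almost orthogonal to all differences of a finite
set. A union bound over pairs would give $\log(\kappa d)$ in place of
$\log\kappa$, which is too weak when $K$ is bounded. We first reduce the number of
pairs by the sampling device of Thorup and Zwick \cite{TZ}, and then apply a
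classical Gaussian argument (see Gluskin \cite{Glu}). We use \v{S}id\'ak's
inequality \cite{Sid}: for centered jointly Gaussian variables $\xi_i$,
$\Pr(|\xi_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|\xi_i|\le t_i)$.

\begin{lemma}\label{lem:dir}
Let $\kappa\ge2$, and let $X,Q,Z\subset\R^d$ satisfy $|X|\le d/4$,
$|Q|\le\kappa d$ and $|Z|\le d^5$. There is a unit vector $u\perp X$ such that,
for all $p,q\in Q$ and $z\in Z$,
\[
|\ip u{p-q}|\le30\sqrt{\frac{\log\kappa}d}\,\|p-q\|,\qquad
|\ip uz|\le30\sqrt{\frac{\log d}d}\,\|z\|.
\]
\end{lemma}

\begin{proof}
Form a sample $S$ by keeping each point of $Q$ independently with probability
$1/(16\kappa)$. For $p\in Q$, order $Q$ by distance from $p$, with ties broken in
advance. Let $B(p)$ be the initial segment ending at the first sampled point, or
all of $Q$ if $S$ is empty. The expectations of $|S|$ and $|B(p)|$ are at most
$d/16$ and $16\kappa$. By Markov's inequality we can fix $S$ with $|S|\le d/4$ and
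$\sum_p|B(p)|\le64\kappa^2d$.

Let $g$ be a standard Gaussian vector in $(X\cup S)^\perp$, a space of dimension
$m\ge d/2$. Define $\lambda,\mu>0$ by $e^{\lambda^2/2}=2^{11}\kappa^2$ and
$e^{\mu^2/2}=32d^4$. Consider the event
\[
|\ip g{p-q}|\le\lambda\|p-q\|\quad(p\in Q,\ q\in B(p)),\qquad
|\ip gz|\le\mu\|z\|\quad(z\in Z).
\]
A standard normal variable exceeds $t$ in absolute value with probability at most
$e^{-t^2/2}$, and $1-s\ge e^{-2s}$ for $0\le s\le1/2$. By \v{S}id\'ak's
inequality, the event has probability at least
\[
\exp\big(-128\kappa^2d\,e^{-\lambda^2/2}-2d^5e^{-\mu^2/2}\big)=e^{-d/8}.
\]
On the other hand, Markov's inequality for $e^{-3\|g\|^2/2}$ gives
$\Pr(\|g\|^2\le m/4)\le e^{3m/8}2^{-m}<e^{-d/8}$. Hence the event contains some
$g$ with $\|g\|^2>d/8$. Set $u=g/\|g\|$ and $\theta_0=\lambda\sqrt{8/d}$. The
bound on $Z$ follows from $\mu^2\le18\log d$.

Let $p,q\in Q$. If $q\in B(p)$ or $p\in B(q)$, then
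$|\ip u{p-q}|\le\theta_0\|p-q\|$. Otherwise $B(p)$ ends at some $s\in S$ with
$\|p-s\|\le\|p-q\|$, so
$|\ip up|=|\ip u{p-s}|\le\theta_0\|p-q\|$. The same holds for $q$, whence
$|\ip u{p-q}|\le2\theta_0\|p-q\|$. Since $\lambda^2\le26\log\kappa$, the claim
follows.
\end{proof}

The second lemma builds the wrinkle: a function with a prescribed slope at some
points and very small values at others. This is a Whitney-type extension problem
\cite{Wells}, which we solve by the convex envelope construction of Azagra,
Le~Gruyer and Mudarra \cite{ALM}.

\begin{lemma}\label{lem:hide}
Let $\Lambda\ge128$ and $\theta>0$, and let $a:\R^d\to[0,4]$ be
$(\Lambda/4)$-Lipschitz. Let $X,Y\subset\R^d$ be finite, and let $u\perp X$ be a
unit vector with $|\ip u{p-q}|\le\theta\|p-q\|$ for all $p,q\in X\cup Y$. Set
\[
X^+=\{x\in X:a(x)>0\},\qquad \Omega=\{x:\dist(x,X^+)<1/8\}.
\]
There is a function $w:\R^d\to\R$ with $\Lambda$-Lipschitz gradient such that
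\begin{itemize}
\item[(a)] $w$ has jet $(0,-a(x)u)$ at every $x\in X$;
\item[(b)] $|w|\le32\theta^2/\Lambda$ on $Y$;
\item[(c)] $w$ has zero jet outside $\Omega$, and $\|\nabla w\|\le4+\Lambda/8$
everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
If $X^+$ is empty, take $w=0$. Otherwise let
\[
\alpha(x)=\min\big\{a(x),\ \max\{0,\,4-32\dist(x,X^+)\}\big\}.
\]
This function is $(\Lambda/4)$-Lipschitz, equals $a$ on $X$ and vanishes on
$\Omega^c$. For $p\in J:=X\cup Y\cup\Omega^c$, put $g_p=-\alpha(p)u$. Put
$\delta_p=0$ if $p\in X\cup\Omega^c$, and $\delta_p=32\theta^2/\Lambda$ otherwise.
Define
\[
U_p^\pm(x)=\ip{g_p}{x-p}\pm\Big(\delta_p+\frac\Lambda2\|x-p\|^2\Big).
\]
We claim that $U_q^-\le U_p^+$ for all $p,q\in J$. With $D=q-p$, minimizing a
quadratic gives
\[
\min_x\,(U_p^+-U_q^-)(x)=\delta_p+\delta_q+\frac\Lambda4\|D\|^2
+\frac12\ip{g_p+g_q}D-\frac{\|g_p-g_q\|^2}{4\Lambda}.
\]
The last fraction is at most $\Lambda\|D\|^2/64$. It therefore suffices to show
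\[
\tfrac12|\ip{g_p+g_q}D|\le\delta_p+\delta_q+\tfrac\Lambda8\|D\|^2.
\]
If $p$ or $q$ lies in $\Omega^c$, one of $g_p,g_q$ vanishes and the other has norm
at most $\Lambda\|D\|/4$, so this holds. If both lie in $X$, the left side is
zero. In the remaining case $p,q\in X\cup Y$ and
$\delta_p+\delta_q\ge32\theta^2/\Lambda$. The left side is then at most
$4\theta\|D\|\le32\theta^2/\Lambda+\Lambda\|D\|^2/8$. This proves the claim.

Let $\phi=\inf_pU_p^++\frac\Lambda2\|\cdot\|^2$ and
$\psi=\sup_pU_p^-+\frac\Lambda2\|\cdot\|^2$. Both are finite, $\psi\le\phi$, and
$\psi$ is convex as a supremum of affine functions. As an infimum of quadratics
with Hessian $2\Lambda I$, the function $\phi$ satisfies
$\phi(x+h)+\phi(x-h)\le2\phi(x)+2\Lambda\|h\|^2$. Let $\hat\phi$ be the largest
convex function below $\phi$, so that $\psi\le\hat\phi\le\phi$. For fixed $h$, the
function
\[
x\mapsto\tfrac12\big(\hat\phi(x+h)+\hat\phi(x-h)\big)-\Lambda\|h\|^2
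\]
is convex and lies below $\phi$, hence below $\hat\phi$. Thus the continuous
function $w=\hat\phi-\frac\Lambda2\|\cdot\|^2$ satisfies
$|w(x+h)+w(x-h)-2w(x)|\le\Lambda\|h\|^2$. Its mollifications have Hessians of norm
at most $\Lambda$, so $w$ has a $\Lambda$-Lipschitz gradient.

Finally, $U_p^-\le w\le U_p^+$ for every $p\in J$. This gives
$|w(p)|\le\delta_p$, and $\nabla w(p)=g_p$ when $\delta_p=0$. The gradient bound
holds because every point of $\Omega$ is within $1/8$ of $X^+$.
\end{proof}

\section{Finite-difference methods with noisy values}\label{sec:upper}

Algorithm~1 is a fixed-stepsize version of the two schemes of \cite{TMG}, with a
parameter $b$ that trades evaluations for tolerance to noise. Recall that a unit
sphere in a space of dimension at most $b$ has a $\frac12$-net of at most $5^b$
points. For $b=1$, the forward-difference gradient $\sum_vD_vv$ of \cite{TMG} is a
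valid choice in Step~1.2.

\begin{mdframed}
\textbf{Algorithm 1. Finite differences along blockwise nets}

\noindent\textbf{Step 0.} Choose an integer $b\in[1,d]$. In the extrinsic variant
let $L=L_\E$ and $\varphi_p(\eta)=p+\eta$. In the intrinsic variant let $L=L_\M$
and $\varphi_p=R_p$. Set $s=\lceil d/b\rceil$, $\zeta=\epsilon/(20\sqrt s)$,
$h=\zeta/L$ and $p=p_0$.

\noindent\textbf{Step 1.1.} Split $T_p\M$ into $s$ orthogonal subspaces of
dimension at most $b$. Let $V$ be a union of $\frac12$-nets of their unit spheres,
with $|V|\le5^bs$. If $b=1$, let $V$ be an orthonormal basis instead. Compute
$D_v=(\tilde f(\varphi_p(hv))-\tilde f(p))/h$ for $v\in V$.

\noindent\textbf{Step 1.2.} Find $g\in T_p\M$ with $|\ip gv-D_v|\le\zeta$ for all
$v\in V$.

\noindent\textbf{Step 1.3.} If $\|g\|\le4\epsilon/5$, return $p$. Otherwise
replace $p$ by $R_p(-g/L_\M)$ and go to Step~1.1.
\end{mdframed}

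\begin{theorem}\label{thm:upper}
Suppose that A1--A4 hold, $T\ge1$ and $\delta\le\epsilon^2/(1600sL)$. Then
Algorithm~1 returns an $\epsilon$-critical point after at most $10\cdot5^bdT$
evaluations. The extrinsic variant uses at most $7T$ retractions. The intrinsic
variant with $b=1$ uses at most $15dT$ retractions.
\end{theorem}

\begin{proof}
By A4 and either A3 or A1,
$|D_v-\ip{\grad f(p)}v|\le Lh/2+2\delta/h\le\zeta$. So Step~1.2 is feasible, and
$\xi=g-\grad f(p)$ satisfies $|\ip\xi v|\le2\zeta$ on $V$. The projection of $\xi$
onto one of the $s$ subspaces has norm at least $\|\xi\|/\sqrt s$. Hence some
$v\in V$ has $|\ip\xi v|\ge\|\xi\|/(2\sqrt s)$, and
$\|\xi\|\le4\sqrt s\,\zeta=\epsilon/5$. A returned point is therefore
$\epsilon$-critical.

If a step is taken, then $\|\xi\|\le\|g\|/4$. As in \cite[Section~2]{TMG}, A1 now
gives, for every $\sigma>0$,
\begin{equation}\label{eq:descent}
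f(p)-f(R_p(-g/\sigma))\ge\Big(\frac34-\frac{L_\M}{2\sigma}\Big)
\frac{\|g\|^2}\sigma.
\end{equation}
For $\sigma=L_\M$ the decrease is at least $4\epsilon^2/(25L_\M)$. By A2 there are
at most $25T/4$ steps, hence at most $29T/4$ gradient estimates. Each estimate
takes $|V|+1\le5^bd+1$ evaluations. It takes no retraction in the extrinsic
variant, and $d$ retractions in the intrinsic variant with $b=1$.
\end{proof}

The adaptive methods of \cite{TMG} tolerate noise of the same order as the case
$b=1$. They maintain two parameters $\sigma\le\tau$. An iteration uses the
forward-difference gradient $g$ in an orthonormal basis, with
$h=2\epsilon/(5\sqrt d\,\tau)$. If $\|g\|<4\epsilon/5$, it doubles $\tau$.
Otherwise it tests whether the step $R_p(-g/\sigma)$ lowers the objective by at
least $\|g\|^2/(4\sigma)$. If so, it accepts the step and halves $\sigma$. If not,
it doubles $\sigma$, and also doubles $\tau$ if the new $\sigma$ exceeds $\tau$.
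An iteration costs at most $d+2$ evaluations. It costs at most $d+1$ retractions
in Int-RFD and at most one in Ext-RFD.

\begin{proposition}\label{prop:rfd}
Let $L=L_\M$ for Int-RFD and $L=\max\{L_\M,L_\E\}$ for Ext-RFD. Suppose that
A1--A4 hold, $\sigma_0\le\tau_0\le8L$ and $\delta\le\epsilon^2/(300dL)$. Run on
$\tilde f$, the method reaches an $\epsilon$-critical iterate within
$100L\Delta\epsilon^{-2}+2+2\log_2(8L/\sigma_0)$ iterations.
\end{proposition}

\begin{proof}
Consider an iterate that is not $\epsilon$-critical, and suppose that
$4L<\tau\le8L$. Then
\[
\|g-\grad f(p)\|\le\sqrt d\Big(\frac{Lh}2+\frac{2\delta}h\Big)
=\frac{L\epsilon}{5\tau}+\frac{5d\delta\tau}\epsilon\le\frac\epsilon5,
\]
so $\|g\|\ge4\epsilon/5$. Thus $\tau$ can double only if the test fails and
$\sigma>\tau/2>2L$. But for such $\sigma$, \eqref{eq:descent} gives a true
decrease of at least $\|g\|^2/(2\sigma)$. Since
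$\|g\|^2/(4\sigma)\ge\epsilon^2/(50L)\ge2\delta$, the test is passed. Hence
$\sigma\le\tau\le8L$ up to the first $\epsilon$-critical iterate.

Each accepted step lowers $\tilde f$ by at least $\epsilon^2/(50L)$, out of a
total of at most $\Delta+2\delta$. So the number $A$ of accepted steps is at most
$50L\Delta\epsilon^{-2}+1$. Every other iteration doubles $\sigma$ or $\tau$.
These double at most $A+\log_2(8L/\sigma_0)$ and $\log_2(8L/\tau_0)$ times,
respectively.
\end{proof}

\section{A lower bound on the number of retractions}\label{sec:lower}

We now show that the noise condition of the extrinsic variant cannot be relaxed by
more than a constant, whatever the method.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
K\ge50,\qquad T\ge C,\qquad d\ge CT\log d,\qquad L_\E\ge16L_\M,
\end{equation}
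and that $\delta\ge C\rho(K)\epsilon^2/L_\E$. For every method that makes at most
$KdT$ evaluations and at most $cdT$ retractions, there is an instance satisfying
A1--A4, with $f$ of class $C^\infty$, on which the method fails. Moreover, none of
the points that its retractions return is $\epsilon$-critical.
\end{theorem}

\subsection{The hard instances}

Fix a smooth nondecreasing $\Psi:\R\to[0,1]$ with $\Psi=0$ on
$(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. Let
$\Phi(s)=2\pi+4\arctan s$. Given $k\ge1$, $r\ge\sqrt k$ and orthonormal vectors
$u_1,\dots,u_k\in\R^d$, write $y_t=\ip{u_t}x$ and $y_0=1$. Set
$\chi(x)=1-\Psi(\|x\|/(2r))$, which equals $1$ for $\|x\|\le r$ and $0$ for
$\|x\|\ge2r$. Define
\[
P(x)=\chi(x)\sum_{t=1}^k\Psi(y_{t-1})\Phi(y_t),\qquad
F(x)=\tfrac12\|x\|^2-P(x).
\]
The following two functions depend only on $u_1,\dots,u_{t-1}$:
\[
P_t(x)=\chi(x)\Big[\sum_{s<t}\Psi(y_{s-1})\Phi(y_s)+\Psi(y_{t-1})\Phi(0)\Big],
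\qquad a_t(x)=4\chi(x)\Psi(y_{t-1}).
\]

\begin{lemma}[Adapted from \cite{CDHS}]\label{lem:chain}
There are absolute constants $C_1>0$ and $\ell\ge32$ such that the following hold
for $r=(C_1+1)\sqrt k$.
\begin{itemize}
\item[(a)] $\|\nabla P\|\le C_1\sqrt k$, the maps $\nabla F$ and $a_t$ are
$\ell$-Lipschitz, and $F(0)-\inf F\le13k$.
\item[(b)] $\|\nabla F(x)\|\ge1$ if $\|x\|\ge r$ or $y_k<1$.
\item[(c)] Suppose that $y_t=0$, and that either $\|x\|\ge2r$ or $y_s\le1/8$ for
all $s>t$. Then $P$ has jet $(P_t(x),\nabla P_t(x)+a_t(x)u_t)$ at $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sum in $P$ takes values in $[0,4\pi k]$, which gives the bound on the gap.
Its gradient has norm $O(\sqrt k)$. In the coordinates $y_t$ its Hessian is
tridiagonal with bounded entries, so it has norm $O(1)$. Also
$\|\nabla\chi\|=O(1/r)$ and $\|\nabla^2\chi\|=O(1/r^2)$. The product rule gives
the remaining bounds, with constants that are uniform over $r\ge\sqrt k$.

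(b) If $\|x\|\ge r$, then $\|\nabla F(x)\|\ge r-C_1\sqrt k\ge1$. Otherwise
$\chi=1$ near $x$. Let $t$ be the first index with $y_t<1$. Then
$\Psi(y_{t-1})=1$, and since $\Psi'\ge0$ and $\Phi\ge0$,
\[
\ip{\nabla F(x)}{u_t}\le y_t-\Phi'(y_t).
\]
This is at most $-1$, because $\Phi'\ge2$ on $[-1,1]$ and $\Phi'\ge0$ everywhere.

(c) If $\|x\|\ge2r$, then $\chi$ has zero jet at $x$ and all terms vanish.
Otherwise the summands of index greater than $t$ vanish near $x$, where
$P=P_t+\chi\Psi(y_{t-1})(\Phi(y_t)-\Phi(0))$. It remains to use $y_t=0$ and
$\Phi'(0)=4$.
\end{proof}

Rescaling the space and the objective leaves $T$, $L_\E/L_\M$ and
$\delta L_\E/\epsilon^2$ unchanged. We may therefore assume that $\epsilon=1/2$
and $L_\M=\ell$, so that $\Delta=T/(4\ell)$. We take
\[
k=\lfloor\Delta/13\rfloor\ge T/(104\ell),
\]
where the inequality holds because $T\ge C$. We also take $n=d+1$ and write points
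of $\E$ as $(x,z)\in\R^d\times\R$. For larger $n$, pad the manifold with zeros and
let $f$ ignore the extra coordinates.

\begin{lemma}\label{lem:instance}
Let $G>0$, and let $w\in C^\infty(\R^d)$ have an $(L_\E-1)$-Lipschitz gradient.
Set $H=P+w$ and $\Gamma(x)=(x,H(x)/G)$, and write $\eta'$ for the first $d$
coordinates of $\eta\in\E$. Then
\[
\M=\Gamma(\R^d),\quad R_{\Gamma(x)}(\eta)=\Gamma(x+\eta'),\quad
f(x,z)=\tfrac12\|x\|^2+w(x)-Gz,\quad p_0=\Gamma(0)
\]
satisfy A1--A3. If $\|\nabla F(x)\|\ge1$ and $\|\nabla H(x)\|\le G$, then
$\Gamma(x)$ is not $\epsilon$-critical.
\end{lemma}

\begin{proof}
The tangent vectors at $\Gamma(x)$ are the vectors
$\eta=(v,\ip{\nabla H(x)}v/G)$, so $R$ is a smooth retraction. Assumption A3 is
immediate. The two copies of $w$ cancel on $\M$, that is, $f\circ\Gamma=F$. Hence
\[
f(R_{\Gamma(x)}(\eta))=F(x+\eta'),\qquad
\ip{\grad f(\Gamma(x))}\eta=\ip{\nabla F(x)}{\eta'}.
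\]
Since $\|\eta'\|\le\|\eta\|$, A1 and A2 follow from Lemma~\ref{lem:chain}(a). If
$\|\nabla H(x)\|\le G$, then $\|\eta\|\le\sqrt2\|\eta'\|$, which gives
$\|\grad f(\Gamma(x))\|\ge\|\nabla F(x)\|/\sqrt2>1/2$.
\end{proof}

On these instances, a retraction is answered by one \emph{height query}, which
returns the jet of $H$ at a chosen point of $\R^d$. The initial data are given by
a height query at $0$. We treat the output $(\hat x,\hat z)$ as a last height
query at $\hat x$.

\subsection{The resisting oracle}

Fix a method as in Theorem~\ref{thm:lower}, and put $N=\lfloor KdT\rfloor$. We may
assume that it respects its budgets whatever replies it receives, by stopping it
otherwise. Algorithm~2 answers its queries in $k$ stages.

\begin{mdframed}
\textbf{Algorithm 2. Resisting oracle}

\noindent\textbf{Step 0.} Set $t=1$, $W_0=0$ and
\begin{gather*}
m=\lfloor d/8\rfloor,\qquad B=\lceil2N/k\rceil,\qquad \Lambda=L_\E/4,\qquad
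G=C_1\sqrt k+4+\Lambda/8,\\
\kappa=209\ell K^2,\qquad \theta=\min\big\{1,\,30\sqrt{(\log\kappa)/d}\big\}.
\end{gather*}

\noindent\textbf{Step 1.1.} Answer a height query at $x$ with the jet of
$P_t+W_{t-1}$ at $x$. Answer an evaluation at a new point $(x,z)$ with
$\frac12\|x\|^2+W_{t-1}(x)-Gz$, and at an old point with the earlier reply. Go on
until this stage has answered $m$ height queries or $B$ evaluations, or the run is
over.

\noindent\textbf{Step 1.2.} Let $X_t$ be the set of height queries of this stage.
Below, an evaluation at $(x,z)$ is recorded as the point $x$.
\begin{itemize}
\item If $K\le d$, let $Y_t$ consist of the evaluations of this stage, and $Z_t$
of all queries of both kinds so far.
\item If $K>d$, let $Y_t$ consist of all evaluations so far, and let
$Z_t=X_1\cup\dots\cup X_t$.
\end{itemize}
Choose a unit vector $u_t$ orthogonal to $X_t$ and to $u_1,\dots,u_{t-1}$ such
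that
\begin{align}
|\ip{u_t}{p-q}|&\le\theta\|p-q\| &&\text{for } p,q\in X_t\cup Y_t,
\label{eq:slope}\\
|\ip{u_t}p|&\le1/8 &&\text{for } p\in Z_t \text{ with } \|p\|\le2r+1.
\label{eq:near}
\end{align}

\noindent\textbf{Step 1.3.} Apply Lemma~\ref{lem:hide} to $a_t,X_t,Y_t,u_t$,
obtaining $X_t^+$, $\Omega_t$ and $w_t$. Set $W_t=W_{t-1}+w_t$. If $t<k$, increase
$t$ by one and go to Step~1.1.
\end{mdframed}

\begin{lemma}\label{lem:oracle}
For $C$ large enough and $c$ small enough, Algorithm~2 is well defined and answers
every query of the run. The function $W=W_k$ has the following properties.
\begin{itemize}
\item[(a)] $W$ has compact support, $\nabla W$ is $\Lambda$-Lipschitz, and
$\|\nabla W\|\le4+\Lambda/8$.
\item[(b)] The reply to every height query at $x$ is the jet of $P+W$ at $x$.
\item[(c)] The reply to every evaluation at $(x,z)$ is within $\delta/2$ of
$\frac12\|x\|^2+W(x)-Gz$.
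\end{itemize}
\end{lemma}

\begin{proof}
We first check that Lemma~\ref{lem:dir} provides $u_t$. By \eqref{eq:range},
$T\le d$ and $k\le d/8$, so there are at most $d/4$ orthogonality constraints. The
size conditions hold in both cases:
\begin{itemize}
\item If $K\le d$, then $|X_t\cup Y_t|\le m+B\le d/8+208\ell Kd+1\le\kappa d$ and
$|Z_t|\le km+N\le d^5$.
\item If $K>d$, then $|X_t\cup Y_t|\le d+K^2d\le\kappa d$ and
$|Z_t|\le km\le d^5$.
\end{itemize}
The lemma gives \eqref{eq:slope}, which is trivial when $\theta=1$. It also gives
\eqref{eq:near}, because $r=O(\sqrt T)$ and $d\ge CT\log d$. Next,
$\Lambda\ge4\ell\ge128$, so Lemma~\ref{lem:hide} applies in Step~1.3.

At most $N/B\le k/2$ stages end by reaching $B$ evaluations. The run makes at most
$cdT+2<mk/2$ height queries, so fewer than $k/2$ stages end by reaching $m$ of
them. Hence the stages are not exhausted before the run is over.

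The three properties rest on the separation
\begin{equation}\label{eq:sep}
\|p-x\|>3/8\qquad\text{for } t\ge2,\ p\in Z_{t-1},\ x\in X_t^+.
\end{equation}
Indeed, $a_t(x)>0$ forces $\|x\|<2r$ and $\ip{u_{t-1}}x>1/2$. By \eqref{eq:near},
either $\|p\|>2r+1$ or $\ip{u_{t-1}}p\le1/8$. Both alternatives give
\eqref{eq:sep}.

(a) For $s<t$ we have $X_s\subset Z_{t-1}$. By \eqref{eq:sep}, the bounded sets
$\Omega_1,\dots,\Omega_k$ have pairwise disjoint closures. So near any point $W$
coincides with a single $w_t$, and (a) follows from Lemma~\ref{lem:hide}.

(b) Let $x\in X_t$. Then $\ip{u_t}x=0$, and $x\in Z_s$ for all $s\ge t$. By
\eqref{eq:near} and Lemma~\ref{lem:chain}(c), the jet of $P-P_t$ at $x$ is
$(0,a_t(x)u_t)$. It is cancelled by the jet of $w_t$. For $s>t$, \eqref{eq:sep}
shows that $x\notin\Omega_s$, so $w_s$ has zero jet at $x$. Thus $P+W$ and
$P_t+W_{t-1}$ have the same jet at $x$.

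(c) Suppose that $(x,z)$ is first evaluated in stage $t$. The discrepancy is
$\sum_{s\ge t}w_s(x)$, and at most one term is nonzero. For each $s\ge t$, either
$x\in Y_s$, or else $s>t$ and $x\in Z_{s-1}$. In the first case
$|w_s(x)|\le32\theta^2/\Lambda$. In the second case $w_s(x)=0$ by \eqref{eq:sep}.
Finally, $\log\kappa=O(\log K)$ gives $\theta^2=O(\rho(K))$, while
$\delta\ge C\rho(K)/(16\Lambda)$. Hence $32\theta^2/\Lambda\le\delta/2$ for $C$
large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first smooth $W$ without changing its jets on the finite set
$X=X_1\cup\dots\cup X_k$. The mollifications $W^\nu$ have $\Lambda$-Lipschitz
gradients and converge to $W$ in $C^1$ norm as $\nu\to0$. Fix smooth bump
functions $\beta_x$, $x\in X$, with disjoint compact supports and with $\beta_x=1$
near $x$. Let $A_x^\nu$ be the affine function that has the jet of $W-W^\nu$ at
$x$, and set
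\[
w=W^\nu+\sum_{x\in X}\beta_xA_x^\nu.
\]
The sum tends to zero in $C^2$ norm. For small $\nu$, the smooth function $w$
therefore has the jets of $W$ on $X$, satisfies $|w-W|\le\delta/2$, and has a
$2\Lambda$-Lipschitz gradient. Note that $2\Lambda\le L_\E-1$.

Take the instance of Lemma~\ref{lem:instance} with this $w$. Let $\tilde f$ equal
the oracle's reply at each evaluated point, and $f$ elsewhere. By
Lemma~\ref{lem:oracle}(c), A4 holds. By Lemma~\ref{lem:oracle}(b), all height
replies are correct. Since the method is deterministic, its run on this instance
is the run against the oracle.

Let $x\in X$. Then $\|\nabla H(x)\|=\|\nabla P(x)+\nabla W(x)\|\le G$. Moreover
$x\in Z_k$, so either $\|x\|\ge r$ or $\ip{u_k}x\le1/8$. By
Lemmas~\ref{lem:chain}(b) and~\ref{lem:instance}, $\Gamma(x)$ is not
$\epsilon$-critical. This covers every point returned by a retraction. It also
covers the output, which is either $\Gamma(\hat x)$ or off the manifold.
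\end{proof}

\subsection{The resulting complexity bounds}

Two simpler bounds complete the picture. The first is the argument of \cite{CDHS}
transferred to a graph; compare \cite{HMT}. The second is a hiding argument of the
kind used for convex problems in \cite{Log,PPTG}.

\begin{proposition}\label{prop:easy}
There are absolute constants $c,C>0$ such that, under \eqref{eq:range},
\begin{itemize}
\item[(a)] $\RE(K)\ge cT$ for every $\delta\ge0$;
\item[(b)] $\RE(K)=+\infty$ if $\delta\ge C\rho(KT)\epsilon^2/L_\M$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Use Lemma~\ref{lem:instance} with $w=0$ and $G=C_1\sqrt k$, and let
$\tilde f=f$. At the $t$-th height query $x$, choose $u_t$ orthogonal to all
height queries so far and to $u_1,\dots,u_{t-1}$. Reply
$(P_t(x),\nabla P_t(x)+a_t(x)u_t)$. If the method uses at most $k-2$ retractions,
there are at most $k$ height queries. Choose any remaining $u_t$ by the same rule.
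All replies are correct by Lemma~\ref{lem:chain}(c). Every query has $y_k=0$, so
none gives an $\epsilon$-critical point.

(b) Rescale so that $\epsilon=1/2$ and $L_\M=128$. Let $\M=\R^d\times\{0\}$,
$R_p(\eta)=p+\eta$ and $p_0=0$, and answer every evaluation with $0$. Let
$X=\{\hat x\}$ and $Y$ consist of the first $d$ coordinates of the output and of
the evaluations, respectively. Apply Lemma~\ref{lem:dir} with $Q=X\cup Y$ and
$\kappa=2KT$. Then apply Lemma~\ref{lem:hide} with $a\equiv4$, $\Lambda=128$ and
$\theta=\min\{1,30\sqrt{(\log\kappa)/d}\}$, and put $f(x,z)=w(x)$. Assumptions A1
and A3 hold, and so does A2, since $|w|\le3/2$ and $\Delta=T/512\ge3$. The replies
are within $\theta^2/4\le\delta$ of $f$. Yet $\|\nabla w(\hat x)\|=4>\epsilon$.
\end{proof}

\begin{corollary}\label{cor:main}
There are absolute constants $c,C>0$ such that, under \eqref{eq:range}, the bounds
of Table~\ref{tab} hold.
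\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Noise level & Retractions & Upper bound attained by\\
\hline
$\delta\le c\rho(K)\epsilon^2/L_\E$ & $cT\le\RE(K)\le7T$ & extrinsic differences\\
\hline
$C\rho(K)\epsilon^2/L_\E\le\delta\le c\epsilon^2/(dL_\M)$ &
$cdT\le\RE(K)\le15dT$ & intrinsic differences\\
\hline
$\delta\ge C\rho(KT)\epsilon^2/L_\M$ & $\RE(K)=+\infty$ & ---\\
\hline
\end{tabular}
\caption{Retraction complexity of deterministic methods with at most $KdT$
evaluations, where $T=L_\M\Delta\epsilon^{-2}$ and
$\rho(K)=\min\{1,(\log K)/d\}$.}
\label{tab}
\end{table}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower} and Proposition~\ref{prop:easy}. For
the first upper bound, apply Theorem~\ref{thm:upper} to the extrinsic variant with
$b=\min\{d,\lfloor\log_5(K/10)\rfloor\}$. Then $10\cdot5^b\le K$ and
$1/s\ge b/(2d)\ge\rho(K)/12$. For the second, apply it to the intrinsic variant
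with $b=1$.
\end{proof}

The second row is nonempty once $L_\E/L_\M$ exceeds a constant multiple of
$\min\{d,\log K\}$. By Proposition~\ref{prop:rfd}, Int-RFD itself reaches an
$\epsilon$-critical iterate there with $O(dT)$ evaluations and retractions,
provided that $2^{-T}L_\M\le\sigma_0\le\tau_0\le8L_\M$. Theorem~\ref{thm:lower}
applies to all iterates, so this retraction count is optimal up to a constant. We
do not determine $\RE(K)$ between the second and third rows.

\section{Conclusions}

We located, up to absolute constants, the noise level at which deterministic
methods lose the retraction saving of \cite{TMG} in the range \eqref{eq:range}.
With $O(dT)$ evaluations, the saving requires function values more accurate than
intrinsic differences need by a factor of order $L_\E/L_\M$. Extra evaluations
help very slowly: multiplying their number by $K$ raises the admissible noise by a
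factor of order $\log K$, and never beyond order $\epsilon^2/L_\E$.

The lower bound has three restrictions. It needs $d\gtrsim T\log d$, as do the
Euclidean bounds of \cite{PTJ,XY}. Its manifolds are noncompact graphs accessed
through an oracle, so it says nothing about a particular explicit manifold such as
the Stiefel manifold. Finally, the wrinkles are placed after the queries are
known, so the proof does not cover randomized methods. Whether randomization can
turn the jump into a gradual increase remains open.

\end{document}
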